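\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\MMS}{\mathsf{MMS}}

\title{\bf The Price of Predictions in Online Chore Division\\ with Upgrade Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When chores arrive online and may be reassigned only by item-level upgrades, round robin guarantees each of $n$ additive agents $2-1/n$ times her maximin share (MMS). Huang and Teh showed that predictions improve this factor, but their algorithms lose when the prediction is wrong. We prove that such a loss is unavoidable. For every $\eps>0$ there is an $\eta>0$ such that, for all large $n$, a \emph{single fixed input} forces a ratio above $2-\eps$ on every deterministic algorithm that is always $(2+\eta)$-MMS. Hence even a prediction of the entire input cannot be used for free. For deterministic ordinal algorithms with horizon predictions, we find the price up to lower-order terms: for small $\eps$ and large $n$, a factor of $2-\eps$ under correct predictions costs a factor of $2+(1+o(1))\eps/\log_2\log_2(1/\eps)$ under wrong ones. The double logarithm comes from a sharp bound for round robin in terms of Sylvester's sequence. In the same regime, the best randomized ordinal algorithm without predictions fails to be $(2-\eps)$-MMS with probability $1/(\log_2\log_2(1/\eps)+O(1))$ against an oblivious adversary. Finally, one correct bit about the horizon gives a factor of $2-1/294$ for every $n$.
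\end{abstract}

\section{Introduction}
Consider a help desk that routes tickets to its staff in rotation and has just acquired a forecast of tomorrow's workload. If the day is expected to end with a few difficult tickets, it makes sense to spare some people in the morning so that they can take those tickets later. Their colleagues must then do a little more. If the forecast is wrong, the desk would like to undo this imbalance and return to the guarantee of the plain rotation.

\citet{HTchores} model this situation as online chore division with \emph{upgrade recourse}: an agent's chore may be exchanged, but only for one that costs her no more. They measure fairness by the maximin share (MMS) and prove that the optimal deterministic factor without predictions is $2-1/n$. Given the number of chores modulo $L=n+\lceil n/2\rceil$, they obtain a factor below $5/3$ if the prediction is correct (\emph{consistency}) and below $3$ otherwise (\emph{robustness}). They also find the optimal tradeoff among picking patterns of length $L$, in which the robustness is at least $7/3-o(1)$ as $n$ grows. They leave open what can be gained from other periods, from nonperiodic sequences, and from the use of numerical costs.

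There is reason to hope for a large gain. An algorithm that sees the costs can notice that a prediction has failed and change course. Moreover, for identical costs, keeping some agents lightly loaded has no price at all: it is how online scheduling algorithms get below $2$~\citep{BFKV,Albers}. We therefore ask: \emph{How much of the worst-case guarantee of round robin must an algorithm give up in order to benefit from a prediction?}

\subsection{Our Results}
Throughout, costs are additive and upgrades are item-level. We write $\lambda=\log_2\log_2(1/\eps)$. Table~\ref{tab} lists the results.

In Section~\ref{sec:all}, we consider all deterministic algorithms. For every $\eps$ there is an $\eta>0$ such that, for large $n$, one fixed input forces ratio above $2-\eps$ on every algorithm with robustness $2+\eta$ (Theorem~\ref{thm:main}). The lower bound of \citet{HTchores} adapts its input to the algorithm. Ours does not, so it survives predictions of any kind. With robustness below $2$, the consistency is at least $2-O(n^{-1/4})$ (Theorem~\ref{thm:below}).

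Section~\ref{sec:sylvester} proves that, with at most $(k+1)n$ chores, round robin has factor at most $1+\frac12+\frac13+\frac17+\frac1{43}+\cdots$, with $k$ fractions, and that this is exact for large $n$ (Lemma~\ref{lem:sylvester}). The sum tends to $2$ doubly exponentially, and this rate governs the remaining results.

In Section~\ref{sec:tradeoff}, we consider deterministic \emph{ordinal} algorithms, which use only rankings, as do all the algorithms of \citet{HTchores}. For small $\eps$ and large $n$, the optimal robustness at consistency $2-\eps$ is $2+(1+o(1))\eps/\lambda$ (Theorem~\ref{thm:tradeoff}). Our patterns also help for moderate $\eps$: at consistency $41/22\approx1.86$, they lower the limiting robustness from about $2.61$ to $15/7\approx2.14$.

Section~\ref{sec:bit} shows that a constant improvement on $2$ needs only one correct bit about the horizon, instead of $O(\log n)$ bits (Theorem~\ref{thm:bit}). Randomness can replace that bit. For small $\eps$ and large $n$, the optimal probability that an ordinal algorithm fails to be $(2-\eps)$-MMS is $1/(\lambda+O(1))$ (Theorem~\ref{thm:random}).

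\paragraph{Comparison with goods.}
For goods, \citet[Theorem~5.2]{HTgoods} show that consistency $\alpha$ limits the robustness to $n(1-\alpha)/(n-1)$. For large $n$, this conflicts with the prediction-free factor of about $1/\ln n$ only when $\alpha$ is close to $1$. For chores, every constant improvement on the prediction-free factor already has a price.

\begin{table}[t]
\caption{MMS guarantees under item-level upgrades. Rows involving $\eps$ assume that $\eps$ is small and $n\ge n_0(\eps)$. Only the last row allows randomization. Bold entries have matching upper and lower bounds.}
\label{tab}
\begin{tabularx}{\textwidth}{@{}l l X l@{}}
\toprule
Algorithms & Information & Bound & Result\\
\midrule
All & Any prediction & Consistency $2-\eps$ forces robustness $>2+\eta(\eps)$ & Corollary~\ref{cor:main}\\
All & Any prediction & Robustness $<2$ forces consistency $\ge2-O(n^{-1/4})$ & Theorem~\ref{thm:below}\\
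Ordinal & Predicted horizon & Consistency $2-\eps$, robustness $\boldsymbol{2+(1+o(1))\eps/\lambda}$ & Theorem~\ref{thm:tradeoff}\\
Ordinal & One correct bit & Factor $2-1/294$ for every $n$ & Theorem~\ref{thm:bit}\\
Ordinal & None & Factor $2-\eps$, failure probability $\boldsymbol{1/(\lambda+O(1))}$ & Theorem~\ref{thm:random}\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Related Work}
The maximin share is due to \citet{Budish}. \citet{ARSW} studied it for chores and proved the factor $2-1/n$ for round robin. Without recourse, no deterministic online factor below $n$ is possible~\citep{Song}. Offline ordinal guarantees were developed by \citet{LSV}, \citet{ALW}, and \citet{FH}. Recently, \citet{LSW} showed how to compute the optimal ordinal factor, which tends to about $1.527$. Their sequences can be implemented online when the horizon is known, but their guarantee does not cover a wrong horizon. Consistency and robustness are the usual measures for algorithms with predictions~\citep{LV}.

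The proof of Theorem~\ref{thm:main} adapts two devices of \citet[Theorem~4.1]{HTchores}: rapidly growing costs that keep an agent from receiving two nearby chores, and a geometric run of chores each of which determines the MMS. The new step is to use the second device only as a threat, and to repeat that threat so that any initial imbalance grows.

Sylvester's sequence gives the best approximation of $1$ from below by $k$ unit fractions~\citep{Curtiss}, and it is a familiar source of hard bin-packing instances~\citep{LL}. The second half of the proof of Lemma~\ref{lem:sylvester} follows the proof of Curtiss's theorem by \citet{Sound}. The first half establishes an inequality of the kind that \citet{Averkov} obtained, also through determinants, for lattice simplices.

\section{Model and Upgrade Recourse}
Chores $d_1,\dots,d_m$ arrive one at a time, and $m$ is the \emph{horizon}. Each of $n\ge2$ agents has a nonnegative additive cost function $c_i$, and the costs of a chore are revealed on arrival. After arrival $t$, the algorithm partitions the first $t$ chores into bundles $A_1^{(t)},\dots,A_n^{(t)}$. It has \emph{upgrade recourse} if, for all $i$ and $t$, there is an injection $\phi_i:A_i^{(t-1)}\to A_i^{(t)}$ with $c_i(\phi_i(d))\le c_i(d)$ for all $d$. We call $c_i(A_i^{(t)})$ the \emph{load} of agent $i$.

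\subsection{Fairness and Predictions}
Agent $i$'s share $\MMS_i$ is the least $p$ such that the chores so far can be split into $n$ bundles that each cost her at most $p$. Her \emph{ratio} is her load divided by $\MMS_i$, with $0/0=0$. The ratio of an allocation is the largest ratio of an agent, and the allocation is \emph{$\alpha$-MMS} if this is at most $\alpha$. We use two packing facts.
\begin{itemize}
\item[(P1)] Chores of cost at most $1$ can be added to $q$ bundles of cost at most $p$ without any bundle exceeding $p$, provided that the overall total is at most $q(p-1)$. (Always add to a cheapest bundle.)
\item[(P2)] Chores of cost at most $Q$ and total cost at most $xQ$ fit into at most $2x+1$ bundles of cost at most $Q$. (Merge bundles until at most one costs $Q/2$ or less.)
\end{itemize}

A \emph{prediction} is a message received before the first arrival, and each input has a correct message. Consistency is the worst final ratio when the message is correct. Robustness is the worst ratio over all inputs and messages. An algorithm is \emph{ordinal} if it uses the costs only through the agents' rankings of individual chores.

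\subsection{Insertion and Monotone Inputs}
Let $y_1^i\ge y_2^i\ge\cdots$ be agent $i$'s costs in sorted order, padded with zeros. Given a sequence $\sigma$ of agents, her \emph{ranks} at horizon $m$ are the numbers $r\in\{1,\dots,m\}$ with $\sigma_{m+1-r}=i$.

\begin{lemma}[{\citealp[Lemmas~3.1 and~5.1]{HTchores}}]
\label{lem:insertion}
For every infinite sequence $\sigma$ there is an ordinal algorithm with upgrade recourse, called \emph{insertion}, under which each agent $i$'s load at every horizon is at most the sum of $y_r^i$ over her ranks $r$.
\end{lemma}

Call an input \emph{monotone} if, for each $t$, either $c_i(d_t)<c_i(d_{t+1})$ for all $i$ or $c_i(d_t)=c_i(d_{t+1})$ for all $i$. The next lemma slightly extends an observation of \citet{HTchores}.

\begin{lemma}
\label{lem:monotone}
On a monotone input, each update raises one agent's load by her cost for the arriving chore and leaves the other loads unchanged. If the costs strictly increase, no chore changes owner.
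\end{lemma}
\begin{proof}
Group the chores into classes of equal cost, which are the same for all agents. At time $t$, the maps $\phi_i$ combine into one injection $\phi$ that never sends a chore to a later class. Every initial union of classes that excludes the class of $d_t$ is mapped into itself, and hence onto itself. Thus $\phi$ preserves classes, and the one chore outside its image belongs to the class of $d_t$.
\end{proof}
We say that the agent in Lemma~\ref{lem:monotone} \emph{receives} the arriving chore.

\section{Limits with Arbitrary Predictions}
\label{sec:all}

\subsection{One Input That Is Hard for Every Robust Algorithm}
\begin{theorem}
\label{thm:main}
For every $\eps\in(0,1)$ there are $\eta>0$ and $n_0$ with the following property. For every $n\ge n_0$ there is an input $I$, with identical positive costs, such that every deterministic algorithm with upgrade recourse that is $(2+\eta)$-MMS on all inputs has ratio greater than $2-\eps$ on $I$.
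\end{theorem}

The input consists mainly of many unit chores followed by a few large ones. To do well on it, an algorithm must keep some agents light, so others become heavy. Suppose that the heavy agents carry $w>1$ times the average load. By changing the costs of the others, an adversary can force the heavy agents to take about one chore each in every $n$ arrivals. It can also threaten about $n\ln w$ consecutive chores that no heavy agent can take. The heavy agents must therefore take their chores within about $n(1-\ln w)$ arrivals. Since $1/(1-\ln w)>w$, they become heavier still, until the guarantee fails.

\begin{proof}
We first fix the constants, none of which depends on $n$.

\paragraph{The constants.}
Let $f(w)=\ln w+1/w-1$, which is increasing for $w\ge1$. Put
\[
u=\eps^2/64,\qquad \kappa=f(1+u)/3,\qquad T=\lceil4/\kappa\rceil,\qquad V_0=T+1,\qquad B_0=(1+u)V_0 .
\]
Note that $0<\kappa\le u^2/6$. As long as $B_j<4V_j$, define
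\[
g_j=V_j/B_j-\kappa,\qquad V_{j+1}=V_j+g_j,\qquad B_{j+1}=B_j+1 .
\]
Then $V_{j+1}/B_{j+1}=V_j/B_j-\kappa/B_{j+1}$. Since the harmonic series diverges, there is a first $J\ge1$ with $B_J\ge4V_J$. For $j<J$ we have $0<g_j<1$ and $f(B_j/V_j)\ge3\kappa$. The latter rearranges to
\begin{equation}
\label{eq:margin}
V_j\,e^{1-g_j}\le e^{-2\kappa}B_j .
\end{equation}
Finally, put
\[
\gamma=\frac1{9J},\quad K=\left\lceil\log_2\frac1\gamma\right\rceil,\quad \mu=\left(\frac\gamma2\right)^K,\quad Q^*=\frac{V_0\,e^{J/\gamma}}{\gamma},\quad \eta=\frac12\min\left\{\kappa,\frac{\mu}{Q^*}\right\}.
\]
Let $n\ge n_0=\max\{1/\gamma,\,1+4/\kappa\}$ and $N=\lfloor(1-3\gamma)n\rfloor$, so that $2\gamma n+1\le n-N\le4\gamma n$. Fix an algorithm that is $(2+\eta)$-MMS on all inputs.

\paragraph{The initial chores.}
The input $I$ begins with $K$ blocks of $N$ chores each, where the chores in block $h$ cost $(\gamma/2)^{K+1-h}$. These are followed by $Tn$ chores of cost $1$. Call this prefix $I_0$. Its total cost lies between $Tn$ and $V_0n$.

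The blocks ensure that few agents have load zero. Before a block of cost $Q$, the total cost is at most $\gamma nQ$, so by (P2) the MMS equals $Q$ throughout that block. Hence nobody receives three chores of the block. An agent whose load was already positive does not receive two, since her ratio would be at least $2+\mu$. If $z$ and $z'$ agents have load zero before and after the block, then $N\le(n-z)+2(z-z')$, that is, $z'\le(z+n-N)/2$. So at most $n-N+2^{-K}n\le5\gamma n$ agents have load zero after $I_0$.

Let $\ell_i$ be agent $i$'s load after $I_0$. The main step is to prove that
\begin{equation}
\label{eq:flat}
\sum_{i}\max\{\ell_i-B_0,0\}\le n .
\end{equation}
For this purpose we continue $I_0$ in ways that differ from $I$. We describe the continuations by \emph{nominal} costs that are nondecreasing for each agent. The algorithm is shown the nominal costs of the $t$th chore after $I_0$ multiplied by $1+(1-2^{-t})\eta/3$. The input is then monotone, so Lemma~\ref{lem:monotone} applies. Ratios computed with nominal costs are at most $(2+\eta)(1+\eta/3)<2+2\eta$. We use nominal costs until \eqref{eq:flat} is proved.

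\paragraph{Heavy agents and guards.}
The continuation has phases $j=0,\dots,J-1$, and phase $j$ has $\lfloor g_jn\rfloor$ arrivals. Let $H_0=\{i:\ell_i>B_0\}$, and let $H_{j+1}$ consist of the agents of $H_j$ whose load after phase $j$ exceeds $B_{j+1}$. Every chore in phase $j$ costs $1$ to the agents of $H_j$. For them, the chores up to the end of phase $j$ therefore cost at most $nV_{j+1}$ in total.

The agents outside $H_j$ are \emph{guards}. A new guard is \emph{free}. For a free guard, the next chore costs $S/(\gamma n)$, where $S$ is her total cost for all chores that have arrived. When a free guard receives a chore, of cost $Q$ say, she \emph{rests}: the next $N-1$ chores cost her $Q$, and then she is free again. These costs are nondecreasing. Each chore after $I_0$ multiplies her $S$ by at most $1+1/(\gamma n)$, and no continuation below has more than $Jn$ arrivals. Hence $Q\le Q^*$.

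By (P2), a resting guard has MMS equal to $Q$. If her load was positive before she received the chore that began her rest, another chore would give her ratio at least $2+\mu/Q^*\ge2+2\eta$, which is impossible. Otherwise she can receive at most one more chore during this rest. Thus at most $5\gamma n$ chores are ever received by resting guards. Also, in any $N$ consecutive arrivals, each guard receives at most one chore while free. So in any $N$ consecutive arrivals during which the guards are the agents outside $H_j$, the number of chores received by $H_j$ is at least
\begin{equation}
\label{eq:window}
N-(n-|H_j|)-5\gamma n\ \ge\ |H_j|-9\gamma n .
\end{equation}

\paragraph{The threat.}
We claim that $H_j$ receives at least $|H_j|-9\gamma n$ chores within phase $j$ itself. This is clear if $H_j$ is empty or the phase has at least $N$ arrivals. Otherwise, let $q=N-\lfloor g_jn\rfloor$ and consider an alternative continuation after phase $j$. The guards keep following their rule. For the agents of $H_j$, whose total cost for all chores so far is some common $S\le nV_{j+1}$, the next $q$ chores cost
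\[
p_h=\left(1+\frac S{n-1}\right)\left(\frac n{n-1}\right)^{h-1},\qquad 1\le h\le q .
\]
These costs satisfy $(n-1)(p_h-1)=S+p_1+\dots+p_{h-1}$. When the $h$th of these chores arrives, put it alone, put the preceding $h-1\le n-1$ into distinct other bundles, and add the older chores by (P1). This shows that the agents of $H_j$ have MMS equal to $p_h$.

Since $q\le(1-g_j)n+1$, we have $q/(n-1)\le1-g_j+2/(n-1)$. Both $2/V_j$ and $2/(n-1)$ are at most $\kappa/2$, so \eqref{eq:margin} gives
\[
p_h\le(V_j+2)\left(\frac n{n-1}\right)^{q}\le V_j\,e^{2/V_j}\,e^{1-g_j}\,e^{2/(n-1)}\le e^{-\kappa}B_j .
\]
An agent of $H_j$ who received the $h$th chore would have ratio above $1+e^\kappa>2+2\eta$. Hence $H_j$ receives none of these $q$ chores. Applying \eqref{eq:window} to phase $j$ together with these $q$ arrivals proves the claim, because the algorithm acts in phase $j$ before seeing which continuation follows.

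\paragraph{Bounding the imbalance.}
Let $E_j$ be the total amount by which the loads in $H_j$ exceed $B_j$ after the first $j$ phases. During phase $j$, these loads grow by at least $|H_j|-9\gamma n$ in total. The threshold then grows by $1$, and we discard only agents whose excess is not positive. Therefore $E_{j+1}\ge E_j-9\gamma n$.

An agent of $H_J$ would have load above $4V_J$ and, by (P1), MMS at most $V_J+1$. Her ratio would exceed $3$. So $H_J=\varnothing$ and $E_J=0$. It follows that $E_0\le9\gamma Jn=n$, which is \eqref{eq:flat}.

\paragraph{The last chores.}
Call agent $i$ \emph{light} if $\ell_i\le(1-\eps/4)T$, and let $X$ be the number of light agents. By \eqref{eq:flat},
\[
Tn\le\sum_i\ell_i\le n+nB_0-X\eps T/4 .
\]
Thus $X\eps T/4\le(uT+u+2)n\le2uTn$, and so $X\le\eps n/8<\lfloor\eps n/4\rfloor$.

The input $I$ consists of $I_0$ followed by $\lfloor\eps n/4\rfloor$ chores of common cost $p=1+(T+1)/(1-\eps/4)$. It is monotone and does not depend on the algorithm. By (P1), its MMS is $p$. If some agent receives two of the last chores, her ratio is at least $2$. Otherwise, one of them goes to an agent who is not light, and her ratio exceeds
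\[
1+\left(1-\frac\eps4\right)^2\frac T{T+2}\ \ge\ 2-\frac\eps2-\frac2T\ >\ 2-\eps.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:main}
Let $\eps,\eta,n_0$ be as in Theorem~\ref{thm:main} and let $n\ge n_0$. No deterministic algorithm with upgrade recourse has consistency at most $2-\eps$ and robustness at most $2+\eta$, even if the prediction specifies the entire input.
\end{corollary}
\begin{proof}
Fix the message that is correct for $I$, and apply Theorem~\ref{thm:main} to the resulting algorithm.
\end{proof}

Since $I$ has identical costs, an algorithm that simply trusted a prediction of $I$ could achieve exact MMS on it. Unequal costs appear only in the continuations, and they are necessary there, because factor $1.923$ is achievable on all inputs with identical costs~\citep{Albers}. The constant in the proof is very small: $\kappa=\Theta(\eps^4)$ and $J\le(B_0+1)e^{1/\kappa}$, so $\eta\ge\exp(-\exp(O(\eps^{-4})))$.

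\subsection{Robustness Below Two}
For algorithms that keep a guarantee below $2$, as round robin does, the argument gives a polynomial bound.

\begin{theorem}
\label{thm:below}
For every $n$ there is an input with identical costs on which every deterministic algorithm with upgrade recourse and robustness below $2$ has ratio at least $2-O(n^{-1/4})$, whatever its prediction.
\end{theorem}
\begin{proof}
Since $\kappa=\Theta(\eps^4)$, for large $n$ we can choose $\eps=O(n^{-1/4})$ with $n\ge1+4/\kappa$. Let $\beta<2$ be the robustness, and choose $\xi\in(0,1)$ with $(1+\xi)^2\beta<2$. Repeat the preceding proof with four changes: omit the $K$ blocks, set $N=n$, give a free guard cost $S/\xi$, and use the multipliers $1+(1-2^{-t})\xi$.

Nominal ratios are now below $2/(1+\xi)$. A resting guard has MMS at most $(1+\xi)Q$, so she receives no further chore. Hence \eqref{eq:window} holds with lower bound $|H_j|$. The threat is analyzed as before and gives $E_{j+1}\ge E_j$, so $E_0=0$. The last step is unchanged, and the resulting input does not depend on $\beta$.
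\end{proof}

\section{Round Robin and Sylvester's Sequence}
\label{sec:sylvester}
Under round robin, the agent who picks last has ranks $1,n+1,2n+1,\dots$. We now determine how quickly her worst ratio approaches $2$. Sylvester's sequence is given by $s_1=2$ and $s_{k+1}=s_1\cdots s_k+1$. Put $\rho_0=1$ and $\rho_k=1/(s_1\cdots s_k)$. By induction,
\begin{equation}
\label{eq:rho}
\rho_k=1-\sum_{h=1}^k\frac1{s_h}\qquad\text{and}\qquad 2^{-2^k}\le\rho_k\le2^{-2^{k-1}}\qquad\text{for }k\ge1.
\end{equation}

\begin{lemma}[Finitely many rounds]
\label{lem:sylvester}
If costs $y_1\ge y_2\ge\cdots$ have MMS at most $1$, then $\sum_{h=0}^ky_{hn+1}\le2-\rho_k$ for every $k\ge0$. For $n\ge(k+1)/\rho_k$, equality is attained by one chore of cost $1$ and $n$ chores of each cost $1/s_1,\dots,1/s_k$.
\end{lemma}
\begin{proof}
The stated instance fits into $1+\sum_h\lceil n/s_h\rceil\le n-\rho_kn+k+1\le n$ bundles of cost at most $1$, which proves the second claim. For the first, write $a_h=y_{hn+1}$ and $e_j=2-\sum_{h=0}^ja_h$. We prove $e_k\ge\rho_k$ by induction on $k$. The case $k=0$ holds because $a_0\le1$, and the inductive step is trivial if $a_k=0$. So let $k\ge1$ and $a_k>0$.

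\paragraph{A product inequality.}
We first show that
\begin{equation}
\label{eq:product}
e_k\ge a_1\cdots a_k .
\end{equation}
Take an MMS partition, keep only the $kn+1$ most costly chores, and round their costs down to obtain one chore of cost $a_0$ and $n$ chores of each cost $a_1,\dots,a_k$. The total cost is at most $n$, so $a_1+\dots+a_k\le1$. If the first chore shares its bundle, then $e_k\ge1-a_0\ge a_k$, which implies \eqref{eq:product}.

Otherwise, describe the other bundles by vectors $v^1,\dots,v^{n-1}\in\mathbb Z_{\ge0}^k$ that count the chores of each type. These vectors sum to $(n,\dots,n)$. The polytope
\[
\{x\in\mathbb R_{\ge0}^k:\ v^l\cdot x\le1\text{ for all }l\}
\]
contains $(a_1,\dots,a_k)$, and adding its constraints shows that $\sum_hx_h\le1-1/n$ on it. Let $x^*$ be a vertex maximizing $\sum_hx_h$. It solves a linear system with integer right-hand side and a nonsingular $k\times k$ matrix $M$, each of whose rows is some $v^l$ or a unit vector. By Cramer's rule, the positive number $1-\sum_hx_h^*$ is at least $1/|\det M|$. Every row of $M\operatorname{diag}(a_1,\dots,a_k)$ has $\ell_1$-norm at most $1$, so Hadamard's inequality gives $|\det M|\,a_1\cdots a_k\le1$. Hence $e_k\ge1-\sum_hx_h^*\ge a_1\cdots a_k$.

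\paragraph{Comparison with Sylvester's sequence.}
If $a_1\cdots a_k\ge\rho_k$, we are done by \eqref{eq:product}. Otherwise, let $l$ be the largest index with $\prod_{h=l}^ka_hs_h<1$. Then $\prod_{h=l}^ja_hs_h<1$ whenever $l\le j\le k$. Using $x-1\ge\ln x$, and then summation by parts with $a_l\ge\dots\ge a_k>0$, we get
\[
\sum_{h=l}^k\left(\frac1{s_h}-a_h\right)\ \ge\ \sum_{h=l}^ka_h\ln\frac1{a_hs_h}\ \ge\ 0 .
\]
By induction, $e_k=e_{l-1}-\sum_{h=l}^ka_h\ge\rho_{l-1}-\sum_{h=l}^k1/s_h=\rho_k$.
\end{proof}

Our algorithms use the following two bounds. The first is a standard averaging bound~\citep{ALW}. The second lets an agent follow round robin for several rounds, provided that her remaining turns are slightly less frequent.

\begin{lemma}
\label{lem:ranks}
Suppose that an agent has ranks $r_0<r_1<\cdots$ under insertion.
\begin{enumerate}
\item[(a)] If $r_h\ge x+1+hg$ for all $h$, where $0\le x<g$ are integers, her ratio is at most $1+(n-x-1)/g$.
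\item[(b)] If $r_h\ge hn+1$ for $h\le j$ and $r_{j+h}\ge jn+1+hG$ for $h\ge1$, where $G\ge n$ is real, her ratio is at most $2-(1-n/G)\rho_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Scale her costs so that her MMS is $1$; then $y_1\le1$ and $\sum_ry_r\le n$. If ranks $q_1,q_2,\dots$ satisfy $q_h\ge q+hG$ for some $G>0$, then at most $t/G$ of them are at most $q+t$. Summation by parts gives $\sum_hy_{q_h}\le\frac1G\sum_{r>q}y_r$.

In (a), Lemma~\ref{lem:insertion} therefore bounds her load by $y_{x+1}+(n-(x+1)y_{x+1})/g$. This is nondecreasing in $y_{x+1}\le1$, which gives the claim.

In (b), let $a_h=y_{hn+1}$ and $v=1-\sum_{h=1}^ja_h\ge0$. The costs after rank $jn+1$ total at most $nv$, so her load is at most
\[
a_0+1-v+\frac{nv}G\ \le\ 2-\left(1-\frac nG\right)(1-a_0+v).
\]
Lemma~\ref{lem:sylvester} says that $1-a_0+v\ge\rho_j$.
\end{proof}

\section{The Optimal Tradeoff for Ordinal Algorithms}
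\label{sec:tradeoff}
\begin{theorem}
\label{thm:tradeoff}
Let $\eps>0$ be sufficiently small, let $\lambda=\log_2\log_2(1/\eps)$, and let $n\ge n_0(\eps)$. Among deterministic ordinal algorithms with upgrade recourse that receive a predicted horizon and have consistency at most $2-\eps$, the infimum of the robustness is
\[
2+\bigl(1\pm O(\lambda^{-1/2})\bigr)\frac{\eps}{\lambda}.
\]
The upper bound needs only the horizon modulo a period of length $O(\lambda n)$.
\end{theorem}

Roughly speaking, the $\eps n$ agents who pick last must each skip a turn. Whenever a group skips, everyone else's next turn comes sooner, which harms robustness. Lemma~\ref{lem:sylvester} allows the skips to be spread over about $\lambda$ rounds, and we will see that they cannot be spread further.

\subsection{Spreading the Skipped Turns}
Let $k,b\ge1$ be integers with $(k+1)b<n$. Write down rounds $0,1,\dots,k$, each equal to $(1,\dots,n)$. For $1\le j\le k$, delete the group $F_j=\{(j-1)b+1,\dots,jb\}$ from round $j$. This leaves a pattern $p$ of length $P=(k+1)n-kb$. As in \citet{HTchores}, given a predicted residue $\widehat r$ of the horizon modulo $P$, run insertion with $\sigma_t=p_{1+((\widehat r-t)\bmod P)}$. A correct prediction assigns ranks $1,2,\dots$ cyclically according to $p$, and a wrong one uses a rotation of $p$.

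\begin{lemma}
\label{lem:pattern}
This algorithm has robustness at most $1+(n-1)/(n-b)$ and consistency at most
\[
\max\left\{1+\frac{n-kb-1}{n-b},\ 2-\frac{n-kb}{P}\,\rho_{k-1}\right\}.
\]
\end{lemma}
\begin{proof}
In the repeated pattern, any two deleted groups are separated by at least $n$ turns. Hence consecutive turns of an agent are at least $n-b$ apart, and they are $2n-b$ apart if her own turn between them was deleted. Lemma~\ref{lem:ranks}(a) with $x=0$ and $g=n-b$ gives the robustness.

Now let the prediction be correct. For agents $i>kb$, apply Lemma~\ref{lem:ranks}(a) with $x=kb$ and $g=n-b$. An agent of $F_j$ has $r_h\ge(j-1)b+1+h(n-b)\ge hn+1$ for $h\le j-1$. Her gap after $r_{j-1}$ is $2n-b$, and so is every $k$th gap thereafter. Therefore
\[
r_{j-1+h}\ \ge\ r_{j-1}+h(n-b)+\lceil h/k\rceil n\ \ge\ (j-1)n+1+hP/k .
\]
Apply Lemma~\ref{lem:ranks}(b) with $G=P/k$, and use $1-n/G=(n-kb)/P$ and $\rho_{j-1}\ge\rho_{k-1}$.
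\end{proof}

For example, if $8$ divides $n$, then $k=2$ and $b=n/8$ give consistency at most $41/22$ and robustness below $15/7$. By \citet[Theorem~5.3]{HTchores}, the best pattern of length $L$ with this consistency has robustness tending to $86/33$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tradeoff}]
Take $k=\lfloor\lambda\rfloor$ and $b=\lceil\eps n/(k-1)\rceil$. The first term of the consistency bound is at most $2-(k-1)b/n\le2-\eps$. By \eqref{eq:rho}, $\rho_{k-1}\ge\sqrt\eps$. For small $\eps$ and large $n$ we have $kb\le n/2$, so the second term is at most $2-\sqrt\eps/(2k+2)\le2-\eps$. The robustness is at most $2+b/(n-b)\le2+\eps/(k-2)$ for large $n$.
\end{proof}

\subsection{The Matching Lower Bound}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tradeoff}]
Let $k=\lceil\lambda\rceil+2$, and fix any $\eta>0$ for which
\[
z:=(k+7\sqrt k)\,\eta<\eps-\eps^2 .
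\]
It suffices to show that, for large $n$, robustness at most $2+\eta$ forces consistency above $2-\eps$. Let $T$ and $n$ be sufficiently large integers in terms of $\eps$ and $\eta$. Put $x=\lfloor4\eta\sqrt k\,n\rfloor+1$, and give the algorithm the predicted horizon $m=Tn+kn+x$. Since $\eps$ is small, we may assume that $\eta(k+1)<1$ and $kn+x\le(k+1)(n-1)$.

All inputs with identical strictly increasing costs have the same rankings. By Lemma~\ref{lem:monotone}, on all of them the algorithm gives $d_t$ irrevocably to the same agent $\sigma_t$. By continuity, the guarantees of this fixed assignment extend to all identical nondecreasing nonnegative costs.

\paragraph{Counting turns.}
Among any $t$ consecutive arrivals, an agent receives at most $1+(1+\eta)\lceil t/(n-1)\rceil$ chores. To see this, stop at her last chore among them and give it cost $\lceil t/(n-1)\rceil$. Give the earlier chores of the interval cost $1$ and all others cost $0$. The last chore determines the MMS, and robustness gives the bound.

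In particular, each agent receives at most $(1+2\eta)T$ of the first $Tn$ chores and at most $k+2$ of the last $kn+x$. Call her \emph{regular} if she receives at least $(1-1/\sqrt k)T$ of the first $Tn$. The average is $T$, so at most $2\eta\sqrt k\,n<x/2$ agents are not regular. If every regular agent received at most $k$ of the last $kn+x$ chores, fewer than $kn+x$ would be assigned. Hence some regular agent $i$ has ranks $r_0<\dots<r_k\le kn+x$ at horizon $m$.

\paragraph{Gaps between turns.}
Suppose that two of these turns occur at times $t$ and $t+g$ with $g\le n-2$. Stop at time $t+g$. Give the last $g+1$ chores cost $p=\lceil m/(n-g-1)\rceil$ and all earlier chores cost $1$. The MMS is $p$, and agent $i$ has load at least $2p+(1-1/\sqrt k)T$. Robustness requires
\[
\left(1-\frac1{\sqrt k}\right)T\ \le\ \eta p\ \le\ \frac{\eta\,(T+k+2)\,n}{n-g-1}.
\]
For large $T$ and $n$, this gives $g\ge n-(1+2/\sqrt k)\eta n$. The same bound holds for large $n$ if $g\ge n-1$. Working down from $r_k$, we obtain
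\begin{equation}
\label{eq:ranks}
r_h\le hn+x+(k+2\sqrt k)\eta n\le hn+zn\qquad\text{for }0\le h\le k .
\end{equation}

\paragraph{An input with the predicted horizon.}
Approximate $1-z$ greedily from below by unit fractions. That is, put $e_0=1-z$, $q_h=\lfloor1/e_{h-1}\rfloor+1$, and $e_h=e_{h-1}-1/q_h$. Then $q_1\le q_2\le\cdots$ and $0<e_h\le e_{h-1}^2/(1+e_{h-1})$. Hence $e_1\le1/2$ and $e_k\le2^{-2^{k-1}}\le\eps^2$.

Give the first $\lfloor zn\rfloor$ ranks cost $1$. For $h=1,\dots,k$ in turn, give the next $n$ ranks cost $1/q_h$, and give all remaining ranks cost $0$. Present these $m$ chores in nondecreasing order. For large $n$, they fit into at most $zn+\sum_h\lceil n/q_h\rceil\le n-e_kn+k\le n$ bundles of cost at most $1$. By \eqref{eq:ranks}, agent $i$ has load at least
\[
1+\sum_{h=1}^k\frac1{q_h}=2-z-e_k>2-\eps,
\]
although the prediction is correct.
\end{proof}

\section{One Bit of Horizon Information, or None}
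\label{sec:bit}
The preceding patterns are designed for one residue of the horizon. We now construct a sequence that beats $2$ at most horizons. Let $k,b,w$ be positive integers with $(k+1)w\ge n-b$ and $2w+b<n$, and put $g=n-w$. Define $(\tau_t)_{t\in\mathbb Z}$ as follows. For $1\le i\le b$, reserve the positions $t\equiv i\pmod g$ for agent $i$. Fill the other positions with agents $b+1,\dots,n$ in cyclic order.

\begin{lemma}
\label{lem:shift}
For any shift $\ell$, insertion with $\sigma_t=\tau_{t+\ell}$ has ratio at most $2-b\rho_{k-1}/(kn+b)$ at every horizon $m$ such that $m+\ell$ is not congruent modulo $g$ to any of $1,\dots,w+2b-1$.
\end{lemma}
\begin{proof}
At such a horizon, none of the last $w+b$ turns is reserved. For agents $i\le b$, Lemma~\ref{lem:ranks}(a) with $x=w+b$ gives ratio at most $2-(b+1)/g\le2-b/n$.

For any other agent, moving $h$ of her turns back means moving $h(n-b)$ unreserved positions back. A block of $b$ reserved positions occurs after every $g-b$ unreserved ones. The number of blocks passed is therefore at least
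\[
\left\lfloor\frac{h(n-b)}{g-b}\right\rfloor=h+\left\lfloor\frac{hw}{n-b-w}\right\rfloor\ge h+\left\lfloor\frac hk\right\rfloor .
\]
Thus $r_h\ge1+hn+\lfloor h/k\rfloor b$. Since $\lfloor(k-1+h)/k\rfloor\ge h/k$, Lemma~\ref{lem:ranks}(b) applies with $j=k-1$ and $G=n+b/k$.
\end{proof}

\subsection{One Bit}
\begin{theorem}
\label{thm:bit}
For every $n\ge2$, there is a deterministic ordinal algorithm with upgrade recourse whose final allocation is $(2-1/294)$-MMS when it is given one correct bit that depends only on the horizon.
\end{theorem}
\begin{proof}
For $n\le294$, use round robin, whose factor is $2-1/n$. Otherwise take $k=3$, $b=\lceil n/16\rceil$, and $w=\lceil(n-b)/4\rceil$. Then $3w+4b\le61n/64+11/2\le n$, that is, $2(w+2b)\le g$. So at every horizon, Lemma~\ref{lem:shift} applies to at least one of the shifts $0$ and $w+2b$. The bit names such a shift. Finally, $\rho_2=1/6$ and $b/(3n+b)\ge1/49$.
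\end{proof}

\subsection{Randomization Without Predictions}
A randomized ordinal algorithm is a distribution over deterministic ordinal algorithms with upgrade recourse. Its \emph{failure probability} is the supremum, over inputs fixed in advance, of the probability that its final allocation is not $(2-\eps)$-MMS.

\begin{theorem}
\label{thm:random}
For sufficiently small $\eps>0$ and $n\ge n_0(\eps)$, the infimum of the failure probability over randomized ordinal algorithms without predictions is $1/(\log_2\log_2(1/\eps)\pm O(1))$.
\end{theorem}
\begin{proof}
For the upper bound, take $k=\lfloor\lambda\rfloor$, $w=\lceil n/(k+1)\rceil$, and $b=\lceil n/k^2\rceil$, and choose the shift uniformly modulo $g$. Lemma~\ref{lem:shift} applies except with probability at most $(w+2b)/g=1/k+O(1/k^2)$. When it applies, \eqref{eq:rho} bounds the ratio by $2-\sqrt\eps/(k^3+1)\le2-\eps$.

For the lower bound, take $k=\lceil\lambda\rceil+2$, so that $\rho_k<\eps$, and let $n\ge(k+1)/\rho_k$. Consider an algorithm with failure probability $\delta$. On identical strictly increasing costs, it follows a random sequence $\sigma$ whose distribution does not depend on the costs. Both inputs below are to be made strictly increasing by a sufficiently small fixed perturbation.

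Call a time $t>n$ \emph{late} if $\sigma_t$ is not among $\sigma_{t-n},\dots,\sigma_{t-1}$. In that case these $n$ turns repeat an agent. The algorithm then fails on the input with $t-1$ chores in which the last $n$ cost $1$ and the others cost $0$. So each time is late with probability at most $\delta$.

Call a time $t>(k+1)n$ \emph{tight} if, at horizon $t$, agent $\sigma_t$ has ranks $r_h\le hn+1$ for $0\le h\le k$. In that case the algorithm fails on the extremal instance of Lemma~\ref{lem:sylvester}, padded with zeros to length $t$ and presented in nondecreasing order. So each time is tight with probability at most $\delta$.

Let $\pi(t)$ be the previous turn of agent $\sigma_t$. If $t>n$ is not late, then $\pi(t)$ exists and is at least $t-n$. Hence, if $t>(k+1)n$ is not tight, then $\pi^h(t)$ is late for some $0\le h\le k-1$. The map $\pi$ is injective, so each late time accounts for at most $k$ such values of $t$. Counting times up to $M$ and taking expectations gives $M-(k+1)n\le\delta M+k\delta M$. Letting $M\to\infty$ yields $\delta\ge1/(k+1)$.
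\end{proof}

\section{Conclusion}
Under item-level upgrades and with many agents, no prediction lets a deterministic algorithm gain a constant over round robin without losing a constant in the worst case. For ordinal algorithms with horizon predictions, we determined this loss up to lower-order terms as the gain $\eps$ tends to zero. We have not determined its order for algorithms that use numerical costs, where it lies between $\exp(-\exp(O(\eps^{-4})))$ and $O(\eps/\log\log(1/\eps))$. The exact ordinal tradeoff far from $2$, for instance at consistency $5/3$, also remains open.

\end{document}
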